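# Disturbance Attenuation Regulator: Stage Bound Turnpike and Infinite Horizon Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the long horizon limit of the stage bound disturbance attenuation regulator (StDAR), in the form of the convex multiplier program of Mannini and Rawlings. The stage bound is constant, the system is stabilizable, the disturbance enters in the range of the control matrix, and the weights are positive definite. The horizon $N$ feedback law then converges to a stationary law that does not depend on the terminal penalty. This law guarantees the steady-state $H_\infty$ average cost, yet it stays within a bounded distance of the linear quadratic regulator (LQR). It is therefore nonlinear unless it equals the LQR.

On bounded sets of initial states, the total cost has an expansion with remainder $O(1/N)$. The squared deviations of the multipliers from steady state, summed over the stages at least $L$ from both ends, are $O(1/L)$. Both exponents are sharp. The turnpike observed numerically for the Riccati matrices holds when the optimal steady-state Riccati inequality has a unique solution, which covers all scalar systems. It is false in general: in a two-state example the Riccati matrix changes plateau at mid-horizon.

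## 1 Introduction

The stage bound disturbance attenuation regulator (StDAR) is a minmax linear quadratic problem in which the disturbance has its own norm bound at every time step. Mannini and Rawlings [1] attach one Lagrange multiplier to each bound. For horizon $N$ and state $x$, they minimize a convex function of the $N$ multipliers, evaluated through a Riccati recursion, and read the control from the minimizer. The resulting feedback is nonlinear. For a constant bound they also propose a steady-state problem, whose solution is a linear $H_\infty$ feedback.

The two regulators are related in [1] by a formal limit of the average cost. Average cost ignores transients, so this limit does not identify a policy. We ask: *which feedback law does the StDAR approach as the horizon grows, and how fast does it forget the terminal penalty?* The answer passes through two problems left open in [1]. Remark 12 there asks for a justification of the formal limit. Remark 15 asks when the Riccati matrices stay near the $H_\infty$ solution for most of the horizon, as they do in scalar experiments.

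For a fixed multiplier, the Riccati recursion and its extremal fixed points are classical [3, 4]. Convergence of the signal bound regulator, which optimizes a single multiplier, is studied in [2]. In the StDAR the number of multipliers grows with the horizon, and the optimizer drives the recursion to the edge of feasibility, so those results do not apply.

Turnpike theory is the other natural source. The value loss argument of Gale [5] and McKenzie [6] bounds the total deviation from steady state in strictly convex programs. Strict dissipativity gives a state turnpike [7], and further regularity makes it exponential [8, 9]. In the multiplier program the role of the state is played by the Riccati matrix. Our examples show that neither a state turnpike nor an exponential estimate holds in general.

Under the standing assumptions of [1] and for a constant stage bound, we establish:

- a turnpike for the multipliers and an expansion of the cost, both with sharp algebraic rates
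- convergence of the feedback law, with a limit that is the LQR plus a bounded correction
- a sufficient condition for the Riccati turnpike, and counterexamples both to that turnpike and to the boundedness hypothesis in [1, Remark 12]

The proofs use two borrowed devices. One is the passage to inverse matrices, standard for linear matrix inequalities (LMIs) [10] and used for the steady state in [1]. The other is the IMS localization formula for Schrödinger operators [11, Theorem 3.2]. A discrete version of that formula lets us splice different multiplier sequences over $L$ stages at a cost $O(1/L)$, even when their Riccati matrices are far apart.

Section 2 states the problem. Section 3 gives the limits of the cost, multipliers and policy. Section 4 treats the Riccati matrices, Section 5 solves three examples, and Section 6 summarizes. Full proofs are in the appendix.

*Notation:* $|\cdot|$ is the Euclidean or induced norm, and $|x|_M^2=x'Mx$. The range and nullspace of $M$ are $\mathcal R(M)$ and $\mathcal N(M)$. The positive constants $c$ and $C$ may change from line to line. They may depend on the system, the weights and an upper bound for $|x|$, but never on a horizon, a stage or a window length.

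## 2 StDAR Set Up

The system is
$$x^+=Ax+Bu+Gw,\qquad x\in\mathbb R^n,\qquad |w_k|^2\le\alpha \tag{1}$$
with stage cost $\frac12(|x|_Q^2+|u|_R^2)$ and terminal cost $\frac12|x|_{P_f}^2$. Replacing $G$ by $\sqrt\alpha\,G$ only rescales the multipliers, so we take $\alpha=1$. The following assumptions are together equivalent to those of [1].

**Assumption 1.** $(A,B)$ is stabilizable.

**Assumption 2.** $\mathcal R(G)\subseteq\mathcal R(B)$.

**Assumption 3.** $G\ne0$.

**Assumption 4.** $Q\succ0$, $R\succ0$, $P_f\succ0$.

Let $S\succ0$ be the stabilizing solution of the LQR Riccati equation, and let $K=-(R+B'SB)^{-1}B'SA$.

### 2.1 Finite Horizon Problem

For $\Pi\succ0$ and $\lambda>0$, the condition $\lambda\ge|G'\Pi G|$ is equivalent to $\Pi^{-1}\succeq GG'/\lambda$. When it holds, define
$$Y(\lambda,\Pi)=\Pi^{-1}-GG'/\lambda+BR^{-1}B',\qquad \operatorname{Ric}(\lambda,\Pi)=Q+A'Y(\lambda,\Pi)^{-1}A. \tag{2}$$
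Here $Y\succ0$, because $v'Yv=0$ forces $B'v=0$, then $G'v=0$, then $v=0$. By the matrix inversion lemma, (2) is the recursion of [1, Proposition 7].

Set $\Pi_N=P_f$ and $\Pi_k=\operatorname{Ric}(\lambda_k,\Pi_{k+1})$. Let $\Lambda_N$ be the set of $\boldsymbol\lambda=(\lambda_0,\dots,\lambda_{N-1})$ with $\lambda_k\ge|G'\Pi_{k+1}G|$ for all $k$. The multiplier program is
$$J_N(x)=\min_{\boldsymbol\lambda\in\Lambda_N}\ x'\Pi_0x+\sum_{k=0}^{N-1}\lambda_k. \tag{3}$$
The normalized cost of [1] is $J_N(x)/(2N)$. Every feasible multiplier is at least $\underline\lambda=\min\{|G'QG|,|G'P_fG|\}>0$. The set $\Lambda_N$ is nonempty and closed, and the objective is continuous and coercive, so a minimizer exists. It is unique by Lemma 12. We denote it by $\boldsymbol\lambda^*$ and its Riccati matrices by $\Pi_k^*$.

Each $\boldsymbol\lambda\in\Lambda_N$ generates a trajectory from $x_0=x$ by
$$\begin{aligned}p_{k+1}&=Y(\lambda_k,\Pi_{k+1})^{-1}Ax_k, & u_k&=-R^{-1}B'p_{k+1},\\ z_k&=G'p_{k+1}/\lambda_k, & x_{k+1}&=Ax_k+Bu_k+Gz_k.\end{aligned} \tag{4}$$
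With $p_0=\Pi_0x_0$, it satisfies $p_k=\Pi_kx_k$ and $p_k=Qx_k+A'p_{k+1}$. The StDAR feedback $\kappa_N(x)$ is $u_0$ evaluated at $\boldsymbol\lambda^*$. The online algorithm of [1] applies $\kappa_{N-k}$ at stage $k$.

Differentiating (2) gives $x_k'(d\Pi_k)x_k=x_{k+1}'(d\Pi_{k+1})x_{k+1}-|z_k|^2d\lambda_k$. Hence
$$\frac{\partial}{\partial\lambda_k}\Big(x'\Pi_0x+\sum_j\lambda_j\Big)=1-|z_k|^2. \tag{5}$$
Raising a multiplier preserves feasibility, so $|z_k|\le1$ at the optimum.

**Remark 5 (Scope).** In [1], $J_N/(2N)$ is identified with the value of the minmax game. Our results concern the program (3) and the feedback it generates. We use only that (3) bounds the worst-case cost of this feedback, which is rederived in the proof of Proposition 8. The reverse inequality is neither used nor claimed.

### 2.2 Steady-state Problem

The steady-state problem of [1], over positive definite matrices, is
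$$\bar\lambda=\min\{\lambda:\ \Pi\succ0,\ \lambda\ge|G'\Pi G|,\ \Pi=\operatorname{Ric}(\lambda,\Pi)\}. \tag{6}$$

**Proposition 6 (Steady state).** *Let Assumptions 1–4 hold. The minimum in (6) is attained, and among the optimal matrices there is a smallest one, $\bar\Pi$. Define*
$$\bar Z=\bar\Pi^{-1}-GG'/\bar\lambda,\qquad \bar X=\bar Z+BR^{-1}B'+AQ^{-1}A',\qquad T=\bar X^{-1}AQ^{-1}. \tag{7}$$
*Then $\bar X\succ0$, and the spectral radius of $T$ is at most one.*

We call $\bar\Pi$ the $H_\infty$ solution. Existence is also addressed in [1], and the extremal properties are of a classical type [4]. The appendix gives a proof in the form needed here.

## 3 Infinite Horizon Solution

### 3.1 Cost and Multipliers

**Proposition 7 (Cost expansion and multiplier turnpike).** *Let Assumptions 1–4 hold. There are a convex function $h$, independent of $P_f$ and with $h(0)=0$, and a number $c_f$, independent of $x$, with the following properties.*

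1. *For all $N\ge1$,*
$$|J_N(x)-N\bar\lambda-h(x)-c_f|\le C/N. \tag{8}$$
2. *The optimal multipliers satisfy $\sum_{k=0}^{N-1}(\lambda_k^*-\bar\lambda)^2\le C$, and for all $L\ge1$,*
$$\sum_{k=L}^{N-1-L}(\lambda_k^*-\bar\lambda)^2\le C/L. \tag{9}$$
3. *We have $x'\Pi_0^*x\le C$ and $\big|\frac1N\sum_k\lambda_k^*-\bar\lambda\big|\le C/N$.*

*In general, $C/N$ in (8) cannot be replaced by $o(1/N)$, nor $C/L$ in (9) by $o(1/L)$.*

**Proof sketch.** We modify optimal solutions in three ways. Inserting a steady-state stretch bounds the cost of longer horizons, with a gain that measures the deviation from $\bar\lambda$. Deleting a middle stretch bounds the cost of shorter horizons. Exchanging the tails of two solutions separates the effects of $x$ and $P_f$. The details are in Section 7.1, and sharpness is shown in Section 5.2.

### 3.2 Limit Policy

**Proposition 8 (Infinite horizon StDAR).** *Let Assumptions 1–4 hold. There is a continuous feedback law $\kappa$, independent of $P_f$, with the following properties.*

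1. *For all $N\ge1$, $|\kappa_N(x)-\kappa(x)|\le C/\sqrt N$.*
2. *For all $x$ and all $|w|\le1$,*
$$|x|_Q^2+|\kappa(x)|_R^2+h(Ax+B\kappa(x)+Gw)\le h(x)+\bar\lambda. \tag{10}$$
3. *There is a constant $b$ such that, for all $x\in\mathbb R^n$,*
$$|\kappa(x)-Kx|\le b,\qquad x'Sx\le h(x)\le x'Sx+2b|x|.$$

**Proof sketch.** The deletion step also compares first controls, because the cost is strongly convex in $u$. Item 2 is the limit of a finite horizon inequality. For item 3, the control is the linear quadratic response to the sequence $z_k$, and $|z_k|\le1$. See Section 7.1.

**Remark 9 (Comparison with LQR and $H_\infty$ control).** Summing (10) shows that, under $\kappa$, every admissible disturbance and every $t\ge1$ give
$$\sum_{k=0}^{t-1}\big(|x_k|_Q^2+|u_k|_R^2\big)\le t\bar\lambda+x_0'Sx_0+2b|x_0|. \tag{11}$$
Thus one law has the $H_\infty$ coefficient in $t$ and the LQR coefficient in $x_0$. A linear feedback that satisfies (11) must be the LQR, as one sees by taking $w=0$ and scaling $x_0$.

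By item 3, $\kappa$ can equal the linear steady-state feedback of [1] only if that feedback is the LQR. Since $A+BK$ is stable, item 3 also shows that the state stays bounded under every bounded disturbance, including those that violate (1).

## 4 Riccati Turnpike

Let $\mathcal V$ be the smallest $T$-invariant subspace of $\mathbb R^n$ that contains $\mathcal N(\bar Z)$ and the real generalized eigenspaces of $T$ for eigenvalues of modulus one. Consider also the Riccati inequality
$$\Pi\succ0,\qquad \bar\lambda\ge|G'\Pi G|,\qquad \Pi\succeq\operatorname{Ric}(\bar\lambda,\Pi). \tag{12}$$
This is the steady-state LMI of [1] at its optimal level, with the gain eliminated.

**Proposition 10 (Riccati matrices).** *Let Assumptions 1–4 hold.*

1. *For each $v\in\mathcal V$, uniformly for $x$ in bounded sets,*
$$\lim_{L\to\infty}\ \sup_{N\ge2L}\ \max_{L\le k\le N-L}\big|\big((\Pi_k^*)^{-1}-\bar\Pi^{-1}\big)v\big|=0.$$
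2. *The subspace $\mathcal V$ is nonzero. It equals $\mathbb R^n$ if $n=1$, or if $\bar\Pi$ is the only solution of (12). When $\mathcal V=\mathbb R^n$, that solution is unique and $\Pi_k^*\to\bar\Pi$ in the sense of item 1.*
3. *If $(A,B)$ is controllable, then $\Pi_k$ is bounded uniformly in $N$, $k$ and $\boldsymbol\lambda\in\Lambda_N$.*

**Proof sketch.** By (9), limits taken far from both ends satisfy the Riccati inequalities at level $\bar\lambda$ for all positive and negative times. A deviation from $\bar\Pi^{-1}$ along $\mathcal V$ would make them infeasible in finite time. See Section 7.1.

**Remark 11 (The open problems of [1]).** Proposition 7 proves the conclusion of [1, Remark 12]: the normalized cost is $\bar\lambda/2+O(1/N)$. It also proves the convergence of the mean multiplier assumed there, and Proposition 6 supplies the fixed point. The assumed boundedness of $\Pi_0^*$ holds for controllable systems but can fail for stabilizable ones. The turnpike of [1, Remark 15] holds when $\mathcal V=\mathbb R^n$ and can fail otherwise. Section 5.3 gives both failures.

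## 5 Examples

All examples satisfy Assumptions 1–4.

### 5.1 An Explicit Limit Policy

Take the second scalar system of [1], with $A=1/2$, $B=G=R=1$ and $Q=1/4$. Its LQR gain is $K=1-\sqrt5/2$. We show that
$$\kappa(x)=\begin{cases}-x/2,&|x|\le1,\\ Kx-(K+\tfrac12)\operatorname{sign}x,&|x|\ge1.\end{cases}$$
The limit does not depend on $P_f$, so choose $P_f=1/2$.

For $x\ge1$, add the constant pair $(1,1/2)$ to the finite horizon LQR state and costate trajectory from $x-1$. This gives $x_k\ge1$ and $p_k>0$ with
$$x_{k+1}=x_k/2-p_{k+1}+1,\qquad p_k=x_k/4+p_{k+1}/2,\qquad p_N=x_N/2.$$
Put $\lambda_k=p_{k+1}$. Backward induction gives $\Pi_{k+1}=p_{k+1}/x_{k+1}\le\lambda_k$, so these multipliers are feasible. They have $z_k=1$, and are optimal by (5) and the convexity in Lemma 12. Letting $N\to\infty$ gives the formula for $x\ge1$, and symmetry gives it for $x\le-1$.

At $x=1$ the optimal multipliers all equal $1/2$. They are also optimal at $x=0$, since $J_N(0)=J_{N-1}(1)=N/2$. The objective is affine in $x^2$, so they are optimal for all $|x|\le1$, where they give $u=-x/2$. Thus the steady-state gain $-1/2$ describes the limit only on $|x|\le1$.

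### 5.2 Sharpness of the Rates

Take
$$A=\begin{bmatrix}0&0\\1/2&0\end{bmatrix},\qquad B=G=I,\qquad R=5I,\qquad Q=P_f=\operatorname{diag}(3/4,\,5/4).$$
With $y_k=2(\lambda_k-1)$, the recursion gives $\Pi_k=\operatorname{diag}(1+1/(2y_k),\,5/4)$ for $k<N$. The constraints are $y_k\ge1/2$ and $y_{k-1}y_k\ge1$. Hence $\bar\lambda=3/2$ and $J_N(0)=N+\frac12\min\sum_ky_k$.

For even $N$, pairing neighbors shows that $y_k=1$ is optimal.

Let $N=2m+1\ge3$. After any even index is removed, the remaining indices can be paired as neighbors, so the product of the remaining $y_k$ is at least one. Multiplying these $m+1$ inequalities gives $g_eg_o\ge1$, where $g_e$ and $g_o$ are the geometric means over even and odd indices. Therefore
$$\sum_ky_k\ge(m+1)g_e+mg_o\ge2\sqrt{m(m+1)}=\sqrt{N^2-1}.$$
Equality holds for the feasible choice $y_k=\sqrt{m/(m+1)}$ at even $k$ and $y_k=\sqrt{(m+1)/m}$ at odd $k$.

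Thus $J_N(0)-N\bar\lambda$ is zero for even $N$ and asymptotic to $-1/(4N)$ for odd $N$. For odd $N$, every stage has $|\lambda_k^*-\bar\lambda|\sim1/(2N)$. With $L=\lfloor N/4\rfloor$, the sum in (9) is asymptotic to $1/(8N)$. Both exponents in Proposition 7 are therefore sharp, and the turnpike need not be exponential.

### 5.3 Two Plateaus

Take
$$A=\operatorname{diag}(0,\,1/4),\qquad B=G=I,\qquad R=16I,\qquad Q=\operatorname{diag}(2,1),\qquad P_f=2I.$$
Then $\Pi_k=\operatorname{diag}(2,\pi_k)$, where $\pi_N=2$ and
$$\pi_k=1+\frac1{16/\pi_{k+1}+1-16/\lambda_k}.$$
Feasibility requires $\lambda_k\ge2$, and this keeps $\pi_k\in[18/17,\,2]$. So $\Lambda_N=[2,\infty)^N$ and $\bar\lambda=2$. The fixed points at this level are $8/7$ and $2$, and $\bar\Pi=\operatorname{diag}(2,8/7)$.

If the second component of $x$ is zero, then $\lambda_k^*=2$ and $\pi_k^*=2$ throughout. Otherwise we may take that component positive. Let $p_k>0$ now denote the second component of the optimal costate. Equations (4) and (5) give
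$$\lambda_k^*=\max\{2,p_{k+1}\},\qquad \frac1{\pi_k^*}=1-\frac{p_{k+1}}{4p_k},\qquad p_{k-1}+p_{k+1}=\Big(\frac92-\frac4{\lambda_{k-1}^*}\Big)p_k\ge\frac52p_k. \tag{13}$$
In particular, $p_{k+1}/p_k\in[2/9,\,2]$.

Both $p_0$ and $p_N\le\lambda_{N-1}^*$ are bounded in $N$. The last inequality in (13) rules out a positive interior maximum of $p_k-C(2^{-k}+2^{k-N})$, so $p_k\le C(2^{-k}+2^{k-N})$. Hence there is a fixed $k_0\ge1$ with $p_k\le2$ for $k_0\le k\le N-k_0$. The recurrence has constant coefficients on that range, so
$$p_k=c_12^{-k}+c_22^{k-N},\qqu\ k_0\le k\le N-k_0+1.$$

For fixed $x$, the ratio bound keeps $p_{k_0}$ away from zero. If $\lambda_k^*=2$ for all $k\ge k_0$, then $\pi_k^*=2$ there and $p_N=2^{N-k_0}p_{k_0}$, which is impossible for large $N$. So $p_k>2$ for some $k>N-k_0$, and $p_{N-k_0}$ is also bounded away from zero. It follows that $c_1$ and $c_2$ lie between positive constants for large $N$. By (13),
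$$\frac1{\pi_k^*}=\frac{\frac78c_1+\frac12c_24^{k-N/2}}{c_1+c_24^{k-N/2}},\qquad k_0\le k\le N-k_0.$$
The Riccati entry is near $8/7$ on the first half of the horizon and near $2$ on the second half. It switches at $k=N/2+O(1)$. So for every initial state, the $H_\infty$ plateau covers asymptotically at most half of the horizon.

To obtain an unbounded $\Pi_0^*$, add a third state that neither input reaches:
$$x_2^+=x_2/4+x_3+u_2+w_2,\qquad x_3^+=3x_3/4.$$
Take $Q=\operatorname{diag}(2,1,1)$ and $P_f=2I$. At $x=0$ the optimal multipliers still equal $2$. The recursion gives $(\Pi_k^*)_{23}=4+\frac32(\Pi_{k+1}^*)_{23}$, so $(\Pi_0^*)_{23}=8((3/2)^N-1)$.

## 6 Summary

Under Assumptions 1–4 and a constant stage bound, the StDAR multiplier program defines an infinite horizon feedback law that is independent of the terminal penalty. The law is the LQR plus a bounded correction, and it guarantees the steady-state $H_\infty$ average cost. The cost and the multipliers converge at sharp algebraic rates, even when the Riccati matrices have two plateaus or grow without bound.

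We have not shown that the rate $N^{-1/2}$ for the feedback law is sharp. We prove boundedness of the closed loop, but not asymptotic stability of the origin when $w=0$.

## 7 Appendix

Write $\mu=1/\lambda$ and define
$$e(p,s)=|p-A's|_{Q^{-1}}^2+|B's|_{R^{-1}}^2.$$
For $Z\succeq0$, define the symmetric matrix $\mathcal F(Z)$ by $p'\mathcal F(Z)p=\min_s\{e(p,s)+s'Zs\}$. The map $\mathcal F$ is monotone, and $0\preceq\mathcal F(Z)\preceq Q^{-1}$. The matrix inversion lemma gives
$$\operatorname{Ric}(\lambda,\Pi)^{-1}=\mathcal F(\Pi^{-1}-\mu GG'). \tag{14}$$

A *certificate* is a sequence of matrices $P_k\succeq0$ and numbers $\mu_k\ge0$ that satisfy, at each stage,
$$Z_k:=P_{k+1}-\mu_kGG'\succeq0,\qquad p'P_kp\le e(p,s)+s'Z_ks\quad\text{for all }p,s. \tag{15}$$
These conditions are affine inequalities in $(P,\mu)$. A certificate is *constant* if it does not depend on $k$.

A *plan* for horizon $N$ is a control $u$ together with a certificate on stages $0,\dots,N-1$ such that all $\mu_k>0$ and $P_N\preceq P_f^{-1}$. Its cost is
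$$\mathcal C=|x|_Q^2+|u|_R^2+\sup_p\{2p'(Ax+Bu)-p'Z_0p\}+\sum_{k=0}^{N-1}\frac1{\mu_k}. \tag{16}$$

**Lemma 12 (Convex reformulation).** *Problem (3) is strictly convex in $(\mu_k)$, and $J_N$ is convex. The plan $(\kappa_N(x),(\Pi_k^*)^{-1},1/\lambda_k^*)$, called the optimal plan, has cost $J_N(x)$. Every plan satisfies*
$$\mathcal C\ge J_N(x)+|u-\kappa_N(x)|_R^2.$$

**Proof.** Given a plan, put $\lambda_k=1/\mu_k$. Backward induction using (14) shows that $\boldsymbol\lambda\in\Lambda_N$ and $P_k\preceq\Pi_k^{-1}$.

Test the supremum in (16) with $p_1$ from (4), and minimize over $u$. This shows that the first three terms of (16) are at least $x'\Pi_0x$. Equality holds when $P_k=\Pi_k^{-1}$ and $u=u_0$, because then $Ax+Bu=Z_0p_1$.

Thus (3) is a partial minimization of (16). The plans form a convex set. The function $\mathcal C-|u|_R^2$ is jointly convex in $x$ and the plan, and $\sum_k1/\mu_k$ is strictly convex. This gives the convexity statements. For the last inequality, apply convexity along the segment from the optimal plan to the given one and let the step length tend to zero. ∎

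**Lemma 13 (Strict certificate).** *For $0<t<1$ and $P^\circ=tS^{-1}$, there is $\epsilon>0$ such that*
$$p'P^\circ p+\epsilon(|p|^2+|s|^2)\le e(p,s)+s'P^\circ s\quad\text{for all }p,s. \tag{17}$$

**Proof.** The LQR equation reads $S^{-1}=\mathcal F(S^{-1})$, so the form $f(p,s)=e(p,s)+s'S^{-1}s-p'S^{-1}p$ is nonnegative. We must show that $tf+(1-t)e$ is positive definite.

At a zero of this form, $e=f=0$. The first equality gives $p=A's$. Stationarity of $f$ in $p$ gives $S^{-1}p=Q^{-1}(p-A's)=0$. Then $f=s'S^{-1}s=0$, so $s=0$. ∎

Fix $t$ so small that $P^\circ\prec P_f^{-1}$. When two terminal weights are compared, require this for both. Fix $\delta>0$ with $\delta^2|AQ^{-1}|\le2\epsilon$.

**Lemma 14 (Largest constant certificate).** *Among constant certificates, $\mu$ has a largest value $\bar\mu>0$. There is a matrix $\bar P\succ0$ with $\bar P=\mathcal F(\bar P-\bar\mu GG')$ and the following properties.*

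1. *Every certificate defined for all integer $k$ with $\mu_k=\bar\mu$ satisfies $P_k\preceq\bar P$.*
2. *The matrices (7), formed with $\bar P$ and $\bar\mu$ in place of $\bar\Pi^{-1}$ and $1/\bar\lambda$, satisfy $\bar X\succ0$, and $T$ has spectral radius at most one.*
3. *For $\mu_k=\bar\mu$ and $P_k=\bar P-D_k$, condition (15) reads*
$$D_{k+1}\preceq\bar Z,\qquad s'D_{k+1}s\le p'D_kp+|s-Tp|_{\bar X}^2\quad\text{for all }p,s. \tag{18}$$

**Proof.** Constant certificates satisfy $\mu GG'\preceq P\preceq Q^{-1}$, so they form a compact set. By (17), $(P^\circ,\mu)$ belongs to it for small $\mu>0$. Hence $\bar\mu$ exists and is positive.

Iterate $P\mapsto\mathcal F(P-\bar\mu GG')$ from $Q^{-1}$. By induction, the iterates dominate every certificate in item 1, including a constant one. So they are well defined, and they decrease. Their limit $\bar P$ is a fixed point because infima commute. This proves item 1.

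Let $\mathcal K=\mathcal N(\bar P)$. For $p\in\mathcal K$, a minimizing $s$ in the definition of $\mathcal F(\bar Z)$ satisfies $p=A's$, $B's=0$ and $\bar Zs=0$. Assumption 2 then gives $s\in\mathcal K$. Thus $\mathcal K\subseteq A'(\mathcal K\cap\mathcal N(B'))$. Comparing dimensions, $\mathcal K\subseteq\mathcal N(B')$ and $A'$ maps $\mathcal K$ bijectively onto itself.

A null vector of $\bar X$ lies in $\mathcal K\cap\mathcal N(A')=\{0\}$, so $\bar X\succ0$. Completing the square gives
$$e(p,s)+s'\bar Zs=p'\bar Pp+|s-Tp|_{\bar X}^2,$$
which proves item 3.

Suppose $T'y=\zeta y$ with $y\ne0$ and $|\zeta|>1$. The matrix $H=\operatorname{Re}(yy^*)\succeq0$ satisfies $T'HT=|\zeta|^2H$. Young's inequality yields $|p|_H^2\le|s|_H^2+C|s-Tp|^2$. So $D_k=-\eta H$ satisfies (18) for small $\eta>0$, contradicting item 1. This proves item 2.

Finally, $T$ acts on $\mathcal K$ as the inverse of $A'$. Since $\mathcal K\subseteq\mathcal N(B')$, stabilizability puts the eigenvalues of $A'$ on $\mathcal K$ strictly inside the unit circle. Item 2 then forces $\mathcal K=\{0\}$. ∎

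In the remaining lemmas, $\bar\lambda$ denotes $1/\bar\mu$. The proof of Proposition 6 confirms that this agrees with (6).

**Lemma 15 (Localization).** *Let $(P^i,\mu^i)$, $i=1,\dots,r$, be certificates. Let $\chi_k=(\chi_k^0,\dots,\chi_k^r)$ be unit vectors with nonnegative entries such that*
$$|\chi_{k+1}-\chi_k|^2\le\delta^2\chi_k^0\chi_{k+1}^0. \tag{19}$$
*Then*
$$P_k=(\chi_k^0)^2P^\circ+\sum_{i=1}^r(\chi_k^i)^2P_k^i,\qquad \mu_k=\sum_{i=1}^r(\chi_{k+1}^i)^2\mu_k^i$$
*is a certificate. Certificate $i$ need not be defined at stages where $\chi_k^i=\chi_{k+1}^i=0$.*

**Proof.** First, $Z_k=(\chi_{k+1}^0)^2P^\circ+\sum_i(\chi_{k+1}^i)^2Z_k^i\succeq0$.

Apply (15) for certificate $i$ at $(\chi_k^ip,\chi_{k+1}^is)$, apply (17) in the same way for $i=0$, and add. Because $\chi_k$ and $\chi_{k+1}$ are unit vectors,
$$\sum_{i=0}^re(\chi_k^ip,\chi_{k+1}^is)=e(p,s)+|\chi_{k+1}-\chi_k|^2\,s'AQ^{-1}p.$$
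By (19), the last term is at most $2\epsilon\chi_k^0\chi_{k+1}^0|p||s|$. It is absorbed by the slack $\epsilon(|\chi_k^0p|^2+|\chi_{k+1}^0s|^2)$ from (17). ∎

**Lemma 16 (Weighted lower bound).** *Let $\boldsymbol\lambda\in\Lambda_N$, and let $\nu_0,\dots,\nu_N\ge0$ with $\nu_0=\nu_N=0$. Then*
$$\sum_k\nu_{k+1}^2(\lambda_k-\bar\lambda)\ge\sum_k\nu_{k+1}^2\frac{(\lambda_k-\bar\lambda)^2}{\lambda_k}-\frac{\bar\lambda}{\delta^2}\sum_k(\nu_{k+1}-\nu_k)^2. \tag{20}$$

**Proof.** Assume $\nu\ne0$, and put $\zeta=\delta^{-1}\big(\sum_k(\nu_{k+1}-\nu_k)^2\big)^{1/2}$. Regard the $N$ stages of the certificate $(\Pi_k^{-1},1/\lambda_k)$ as $N$ one-stage certificates. Apply Lemma 15 with
$$\chi_0\propto(\zeta,\nu_0,\dots,\nu_{N-1}),\qquad \chi_1\propto(\zeta,\nu_1,\dots,\nu_N).$$
The two normalizing factors agree, and (19) holds with equality. Since $\nu_0=\nu_N=0$, the result has $P_0=P_1$, so it is a constant certificate. Maximality of $\bar\mu$ gives
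$$\sum_k\nu_{k+1}^2\mu_k\le\bar\mu\Big(\zeta^2+\sum_k\nu_{k+1}^2\Big).$$
Now use the identity $\lambda-\bar\lambda=\bar\lambda^2(\bar\mu-\mu)+(\lambda-\bar\lambda)^2/\lambda$. ∎

Set $E_N(x)=J_N(x)-N\bar\lambda$ and $\tau=(1+\delta/4)^{-1}$.

**Lemma 17 (Uniform bounds).** *For all $N$,*
$$|E_N(x)|+x'\Pi_0^*x+|\kappa_N(x)|+\sum_k(\lambda_k^*-\bar\lambda)^2\le C. \tag{21}$$

**Proof.** Choose $\phi\in(0,\pi/2)$ with $\sin^2\!\phi\,P^\circ+\cos^2\!\phi\,\bar P\preceq P_f^{-1}$. Apply Lemma 15 to $(\bar P,\bar\mu)$ with $\chi_k=(\sin\phi_k,\cos\phi_k)$ and $\phi_k=\phi\tau^{N-k}$. Condition (19) holds because $\phi_{k+1}-\phi_k=\delta\phi_k/4$ and $\sin\phi_k\ge\phi_k/2$.

The resulting multipliers are feasible, with $\Pi_0\preceq\bar P^{-1}/\cos^2\phi$. Their sum is $\bar\lambda\sum_k(1+\tan^2\phi_{k+1})\le N\bar\lambda+C$. Thus $E_N\le C$.

Next apply (20) with $\nu_1=\dots=\nu_{N-1}=1$. This gives
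$$x'\Pi_0^*x+\lambda_{N-1}^*+\sum_{k=0}^{N-2}\frac{(\lambda_k^*-\bar\lambda)^2}{\lambda_k^*}\le E_N+\bar\lambda+\frac{2\bar\lambda}{\delta^2}.$$
All terms on the left are nonnegative. So $E_N\ge-C$, $x'\Pi_0^*x\le C$, each $\lambda_k^*\le C$, and the sum in (21) is bounded. Finally, $|\kappa_N(x)|_R^2\le x'\Pi_0^*x$ by (16). ∎

**Lemma 18 (Splicing).** *Let each certificate $(P^i,\mu^i)$, $i=1,\dots,r$, be either $(\bar P,\bar\mu)$ or a time shift of the certificate of an optimal plan, with any horizon. Suppose the first is unshifted and belongs to the optimal plan at $x$ with control $u$ and initial matrix $\Pi_0^1$. Suppose the last has $P_N^r=P_f^{-1}$.*

*Let $\theta_0,\dots,\theta_N\in\mathbb R^r$ be nonnegative unit vectors with $\theta_0^1=\theta_1^1=\theta_N^r=1$, such that certificate $i$ is defined at every stage where $\theta_k^i$ or $\theta_{k+1}^i$ is nonzero. Assume $|\theta_{k+1}-\theta_k|\le2/L$ and that $W=\{k:\theta_{k+1}\ne\theta_k\}$ has between $1$ and $2L$ elements. Then, for $L\ge L_0:=8/(\tau\delta)$,*
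$$J_N(x)+|u-\kappa_N(x)|_R^2\le x'\Pi_0^1x+\sum_{k=0}^{N-1}\Big(\sum_i(\theta_{k+1}^i)^2\mu_k^i\Big)^{-1}+\frac CL. \tag{22}$$

**Proof.** Put $\phi_k=(L_0/L)\tau^{\operatorname{dist}(k,W)}\le1$ and $\chi_k=(\sin\phi_k,\ \theta_k\cos\phi_k)$. Let $m_k=\min\{\phi_k,\phi_{k+1}\}$.

We have $|\phi_{k+1}-\phi_k|\le\delta m_k/4$. Also $|\theta_{k+1}-\theta_k|\le\delta m_k/4$, because $m_k\ge\tau L_0/L$ for $k\in W$. Hence $|\chi_{k+1}-\chi_k|\le\delta m_k/2\le\delta\sin m_k$, which gives (19). Lemma 15 produces a certificate with $P_N\preceq P_f^{-1}$. Together with $u$, it is a plan.

The multiplier of this plan at stage $k$ is the summand in (22) times $1+\tan^2\phi_{k+1}$. The summands are bounded by Lemma 17, and
$$\sum_k\tan^2\phi_k\le\frac C{L^2}\sum_{j\in W}\sum_k\tau^{2|k-j|}\le\frac CL.$$
Moreover, $Z_0\succeq\cos^2\!\phi_1\,Z_0^1$. So the first three terms of (16) are at most $x'\Pi_0^1x/\cos^2\phi_1\le x'\Pi_0^1x+C/L^2$. Lemma 12 now gives (22). ∎

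### 7.1 Proofs of Main Results

**Proof of Proposition 6.** By (14), a feasible pair in (6) gives the constant certificate $(\Pi^{-1},1/\lambda)$. Conversely, $(1/\bar\mu,\bar P^{-1})$ is feasible in (6). Lemma 14 therefore gives $\bar\lambda=1/\bar\mu$, $\bar\Pi=\bar P^{-1}$ and the remaining claims. ∎

**Proof of Proposition 7.** Item 3 and the first bound in item 2 follow from Lemma 17. That lemma also covers bounded values of $N$ and $L$, so we assume below that all windows have length at least $L_0$.

For integers $a\ge1$ and $L$ with $a+L\le N$, define for every integer $k$
$$\omega_k=\frac\pi2\min\Big\{1,\max\Big\{0,\frac{k-a}L\Big\}\Big\},\qquad c_k=\cos\omega_k,\qquad s_k=\sin\omega_k.$$
For $m\ge L$, let $\nu_k=(1-c_k^2-s_{k-m}^2)^{1/2}$. This sequence rises from $0$ to $1$ as $s_k$, stays at $1$, and returns to $0$ as $c_{k-m}$.

**First step: insertion.** Take the optimal plan for horizon $N$. Apply Lemma 18 at horizon $N+m$ to three certificates: that of the plan, the constant $(\bar P,\bar\mu)$, and that of the plan delayed by $m$ stages. Use the weights $(c_k,\nu_k,s_{k-m})$. The first and third weights are never both nonzero. Therefore
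$$E_{N+m}\le x'\Pi_0^*x+\sum_{k=0}^{N-1}\big[g_k(c_{k+1}^2)+g_k(s_{k+1}^2)\big]+\frac CL,$$
where
$$g_k(t)=\frac1{t/\lambda_k^*+(1-t)/\bar\lambda}-\bar\lambda=t(\lambda_k^*-\bar\lambda)-\frac{t(1-t)(\lambda_k^*-\bar\lambda)^2}{t\bar\lambda+(1-t)\lambda_k^*}.$$
Since the multipliers are bounded,
$$E_{N+m}\le E_N-c\sum_kc_{k+1}^2s_{k+1}^2(\lambda_k^*-\bar\lambda)^2+\frac CL. \tag{23}$$
With $a=1$ and $L=N-1$, this gives $\limsup_ME_M\le E_N+C/N$. Hence the bounded sequence $E_N$ has a limit $E_\infty$, and $E_\infty\le E_N+C/N$.

**Second step: deletion.** Let $M\ge2N$ and $m=M-N$. Let $\lambda_k$ and $\Pi_0$ be optimal for horizon $M$. Apply Lemma 18 at horizon $N$ to this plan and its copy advanced by $m$ stages, with weights $(c_k,s_k)$ for $a=1$ and $L=N-1$. Convexity of $1/\mu$ gives
$$\begin{aligned}E_N+|\kappa_M(x)-\kappa_N(x)|_R^2&\le x'\Pi_0x+\sum_{k=0}^{M-1}(c_{k+1}^2+s_{k+1-m}^2)(\lambda_k-\bar\lambda)+\frac CN\\&=E_M-\sum_{k=0}^{M-1}\nu_{k+1}^2(\lambda_k-\bar\lambda)+\frac CN.\end{aligned}$$
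Here $\nu_0=\nu_M=0$ and $\sum_k(\nu_{k+1}-\nu_k)^2\le8/L$. By Lemma 16,
$$E_N+|\kappa_M(x)-\kappa_N(x)|_R^2\le E_M+C/N. \tag{24}$$
Letting $M\to\infty$ and using the first step, we obtain $|E_N-E_\infty|\le C/N$.

**Third step: exchange.** Define $c_f=E_\infty(0)$ and $h(x)=E_\infty(x)-E_\infty(0)$. The function $h$ is convex by Lemma 12.

Use tildes for a second terminal weight $\tilde P_f$. Take the horizon $N$ optimal plans for $(x,P_f)$ and $(0,\tilde P_f)$. Splice the beginning of each to the end of the other, with the weights of the second step, and add the two inequalities (22). By convexity of $1/\mu$ and $c_k^2+s_k^2=1$,
$$\tilde E_N(x)+E_N(0)+|\kappa_N(x)-\tilde\kappa_N(x)|_R^2\le E_N(x)+\tilde E_N(0)+C/N. \tag{25}$$
Thus $\tilde h\le h$, and symmetry gives equality. This proves item 1.

**Fourth step: the interior sum.** Let $m\to\infty$ in (23) and use $|E_N-E_\infty|\le C/N$. On the middle half of the window, $c_{k+1}^2s_{k+1}^2\ge1/8$. Hence
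$$\sum_{a+L/4\,\le\,k+1\,\le\,a+3L/4}(\lambda_k^*-\bar\lambda)^2\le C/L.$$
Apply this with $a=1$ and window lengths $L,2L,4L,\dots$, the last capped at $N-1$. Apply it also to the windows of the same lengths that end at $N$. The middle halves cover $L\le k\le N-1-L$, and the bounds sum to at most $C/L$. This proves (9). ∎

**Proof of Proposition 8.** By (24) and (8), $|\kappa_M(x)-\kappa_N(x)|^2\le C/N$ for $M\ge2N$. So $\kappa_N$ converges, uniformly on bounded sets and at the stated rate. Each $\kappa_N$ is continuous, because (3) has a continuous objective and a unique, locally bounded minimizer. Hence $\kappa$ is continuous. Letting $N\to\infty$ in (25), with $h=\tilde h$, shows that $\kappa$ does not depend on $P_f$.

For item 2, take the optimal plan, write $u=\kappa_N(x)$, and let $x^+=Ax+Bu+Gw$. Since $2p'Gw\le|G'p|^2/\lambda_0^*+\lambda_0^*|w|^2$,
$$|x^+|_{\Pi_1^*}^2=\sup_p\{2p'x^+-p'P_1p\}\le\sup_p\{2p'(Ax+Bu)-p'Z_0p\}+\lambda_0^*.$$
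The tail $(\lambda_1^*,\dots,\lambda_{N-1}^*)$ is feasible for horizon $N-1$. Therefore (16) gives
$$|x|_Q^2+|u|_R^2+J_{N-1}(x^+)\le J_N(x).$$
Substituting (8) and letting $N\to\infty$ proves (10).

For item 3 we may choose $P_f=S$. Along the optimal trajectory (4), put $v_k=p_k-Sx_k$. Then $v_N=0$, and the LQR equation gives
$$v_k=(A+BK)'(v_{k+1}+SGz_k),\qquad u_k-Kx_k=-(R+B'SB)^{-1}B'(v_{k+1}+SGz_k).$$
The matrix $A+BK$ is stable and $|z_k|\le1$. So $|v_0|$ and $|\kappa_N(x)-Kx|$ are at most a constant $b$ that is independent of both $N$ and $x$.

Monotonicity of the recursion gives $\Pi_0\succeq S$ on $\Lambda_N$, so $J_N(x)-J_N(0)\ge x'Sx$. The convex function $J_N$ is touched from above at $x$ by the quadratic $y\mapsto y'\Pi_0^*y+\sum_k\lambda_k^*$. It is therefore differentiable, with $\nabla J_N(x)=2p_0=2Sx+2v_0$. Integrating from $0$ to $x$ gives $J_N(x)-J_N(0)\le x'Sx+2b|x|$. Let $N\to\infty$. ∎

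**Proof of Proposition 10.**

**Item 1.** Consider any sequence of optimal plans with bounded initial states, and marked stages whose distances from both ends tend to infinity. Shift the marked stages to zero. The matrices $(\Pi_k^*)^{-1}$ lie between $0$ and $Q^{-1}$ for $k<N$. By (9), a diagonal subsequence converges to a certificate defined for all integer $k$ with $\mu_k=\bar\mu$.

By Lemma 14, the matrices $D_k=\bar P-P_k$ of this limit satisfy $0\preceq D_k\preceq\bar Z$ and (18). It suffices to show that $\mathcal U=\bigcap_k\mathcal N(D_k)$ contains $\mathcal V$.

Clearly $\mathcal N(\bar Z)\subseteq\mathcal U$. Taking $s=Tp$ in (18) shows that $\mathcal U$ is $T$-invariant. Suppose a nonzero complex vector $v$ satisfies $Tv=\zeta v$ modulo the complexification of $\mathcal U$, with $|\zeta|=1$. Put $d_k=v^*D_kv$ and $\xi=v^*\bar Xv>0$. The Hermitian version of (18), with $p=v$ and $s=Tv+t\zeta v$, gives $(1+t)^2d_{k+1}\le d_k+t^2\xi$. Choosing $t=d_{k+1}/\xi$ yields
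$$d_k\ge d_{k+1}+d_{k+1}^2/\xi.$$
The sequence $d_k\ge0$ stays bounded as $k\to-\infty$, so it vanishes identically. Thus $v$ lies in the complexification of $\mathcal U$. The map induced by $T$ on $\mathbb R^n/\mathcal U$ therefore has no eigenvalue of modulus one, and $\mathcal V\subseteq\mathcal U$.

**Item 2.** Solutions of (12) correspond to constant certificates $(P,\bar\mu)$ with $P\succ0$. If $\mathcal V=\mathbb R^n$, the preceding argument shows that $P=\bar P$.

If $\mathcal V\ne\mathbb R^n$, then $T$ induces a stable map on $\mathbb R^n/\mathcal V$. A Lyapunov equation gives $H\succeq0$ with $\mathcal N(H)=\mathcal V$ and $T'HT\preceq\rho H$ for some $\rho<1$. By Young's inequality, there is $\rho'<1$ with
$$|s|_H^2\le\rho'|p|_H^2+C|s-Tp|^2.$$
Also $\eta H\preceq\bar Z$ for small $\eta>0$, since $\mathcal N(\bar Z)\subseteq\mathcal N(H)$. So $D_k=\eta H$ satisfies (18) for small $\eta$, and $(\bar P-\eta H)^{-1}$ is a second solution of (12).

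If $\mathcal V=\{0\}$, then $H\succ0$ and $\bar Z\succ0$, and both inequalities in (18) are strict for small $\eta$. We could then increase $\bar\mu$, a contradiction. Hence $\mathcal V\ne\{0\}$, which also settles the case $n=1$.

**Item 3.** By Assumption 2, $GG'\preceq\beta BR^{-1}B'$ for some $\beta>0$. For feasible multipliers,
$$(1+\underline\lambda/\beta)\,GG'/\lambda_k\preceq\Pi_{k+1}^{-1}+BR^{-1}B'.$$
So $Y(\lambda_k,\Pi_{k+1})\succeq\gamma(\Pi_{k+1}^{-1}+BR^{-1}B')$ with $\gamma=\underline\lambda/(\underline\lambda+\beta)$. It follows that
$$x'\Pi_kx\le\gamma^{-1}\min_u\big\{|x|_Q^2+|u|_R^2+|Ax+Bu|_{\Pi_{k+1}}^2\big\}.$$
Apply this inequality $n$ times along a fixed linear control sequence that steers $x$ to zero. If fewer than $n$ stages remain, use $u=0$ until the terminal stage. Both cases give $\Pi_k\preceq CI$. ∎
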